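# Limits of Bootstrapped Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents often shape their features by predicting auxiliary value functions with temporal difference (TD) learning. Le Lan et al. (2023) proved that, for a real diagonalisable transition matrix, eigenvector bases of non-top invariant subspaces are unstable under TD. They proposed that almost every trajectory either reaches the top-$d$ invariant subspace or fails to converge. We strengthen their local theorem to a global one and settle this conjecture. TD converges exponentially fast to the leading subspace from almost every initialisation in three settings: reversible chains with arbitrary cumulants, normal chains with orthonormal features and no accidental spectral ties, and arbitrary chains with orthonormal features and a small discount. Each guarantee survives small perturbations of all the data. In general, however, the conjecture is false, even on-policy and with real simple eigenvalues. We determine exactly which sets of eigenvectors TD can converge to. We also find open sets of chains on which the top-$d$ subspace exists but almost no trajectory converges.

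## 1 Introduction

A deep reinforcement learning agent computes its value estimates as linear functions of a learnt state representation. Auxiliary predictions are a common way to train this representation, and they are usually learnt by bootstrapping. The resulting update is not a gradient, so there is no loss whose minimisers describe the features.

Le Lan et al. (2023) studied a continuous-time model of this process. Their main theorem assumes identity cumulants, uniform state weights and a real diagonalisable transition matrix $P$. It states that invariant subspaces of $P$ are equilibria, and that a feature matrix whose columns are a non-top set of eigenvectors is unstable. They present it as a step towards the following statement, which we call the *top-$d$ conjecture*: with probability one, the representation converges to the top-$d$ invariant subspace or does not converge. Tang and Munos (2023) found monotone quantities for reversible and for symmetric chains, and left the identity of the limit open.

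We first prove almost sure global convergence (Section 3). Beyond reversible chains, the result covers dynamics that are far from gradient flows, such as those of a biased walk on a cycle, and it holds on open sets of problems. The main ingredient is a Lyapunov identity for normal transition matrices.

We then analyse every equilibrium without assuming diagonalisability (Section 4). Stability turns out to depend on the basis of a subspace, and not only on the subspace. This disproves the top-$d$ conjecture for every discount and every dimension $3\le d<S$, where $S$ is the number of states. A parity rule describes the possible limits.

## 2 Background

### 2.1 Auxiliary Tasks Learnt by TD

Fix a policy with transition matrix $P\in\mathbb R^{S\times S}$, a discount $\gamma\in(0,1)$, and a positive state distribution $\xi$ with $\Xi=\operatorname{diag}(\xi)$. The eigenvalues $\lambda_1,\dots,\lambda_S$ of $P$ are listed by decreasing real part. The columns of a matrix $G$ are the cumulants. Their value functions $(I-\gamma P)^{-1}G$ are approximated by $\Phi W$, where $\Phi\in\mathbb R^{S\times d}$ has rank $d$ and $1\le d<S$. We write $X_s=(X+X^\top)/2$ and
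$$A=\Xi(I-\gamma P),\qquad C=\Xi GG^\top\Xi,\qquad T=A^{-1}C .$$

**Assumption 1.** $A_s$ is positive definite.

This holds when $\xi$ is stationary for $P$. It is equivalent to the invertibility assumption of Le Lan et al. (see Appendix A). Given $\Phi$, set
$$M=\Phi^\top A\Phi,\qquad \Gamma=\Phi^\top C\Phi,\qquad W=M^{-1}\Phi^\top\Xi G,\qquad K=WW^\top=M^{-1}\Gamma M^{-\top}.$$
Here $W$ is the TD fixed point for the features $\Phi$. Up to a constant change of time, the dynamics of Le Lan et al. are
$$\dot\Phi=f(\Phi):=(\Xi G-A\Phi W)W^\top=C\Phi M^{-\top}-A\Phi K. \tag{1}$$

### 2.2 Equilibria and Their Stability

Part (a) of the next lemma is due to Tang and Munos, and part (c) to both papers.

**Lemma 1 (Basic properties).**

(a) $\Phi^\top f(\Phi)=0$. Hence $\Sigma=\Phi^\top\Phi$ is conserved, and solutions exist for all time.

(b) $f(\Phi R)=f(\Phi)R^{-\top}$ for invertible $R$.

(c) $f(\Phi)=0$ if and only if $\operatorname{span}\Phi$ is $T$-invariant.

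Thus $Q=\Phi\Sigma^{-1/2}$ moves on the compact manifold $\mathrm{St}=\{Q:Q^\top Q=I\}$ according to
$$\dot Q=f(Q)\Sigma^{-1}. \tag{2}$$
For $\Sigma=I$ this induces a flow on the Grassmannian of $d$-dimensional subspaces.

For a given $\Sigma$, "almost surely" refers to $\Phi_0=Q_0\Sigma^{1/2}$ with $Q_0$ uniform on $\mathrm{St}$. A statement that holds almost surely for every $\Sigma$ also holds for Gaussian $\Phi_0$.

At an equilibrium, $Df(\Phi)$ vanishes on the directions $\Phi Z$ and takes values in $\{\Delta:\Phi^\top\Delta=0\}$. Let $\mathcal J_\Phi$ be its restriction to the latter space. We call $\Phi$ *attracting* if all eigenvalues of $\mathcal J_\Phi$ have negative real part, and *unstable* if one has positive real part.

**Lemma 2 (Linearisation).**

(a) Every trajectory that starts close enough to an attracting $\Phi$ converges exponentially fast to a basis of $\operatorname{span}\Phi$.

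(b) For every $\Sigma$, convergence to an unstable equilibrium has probability zero. For $\Sigma=I$, so does convergence of $\operatorname{span}\Phi_t$ to a subspace whose orthonormal bases are unstable.

We call $G=I$ with uniform $\xi$ the *standard setting*. There we rescale time so that $A=I-\gamma P$ and $C=I$. With $\Pi_\Phi$ the orthogonal projector onto $\operatorname{span}\Phi$, Lemma 1(a) gives
$$f(\Phi)=\gamma(I-\Pi_\Phi)P\Phi K. \tag{3}$$

## 3 Convergent Representations

We begin by identifying the candidate limit. If $Tv=\theta v$ with $\theta\ne0$, then $\operatorname{Re}(1/\theta)=v^*A_sv/v^*Cv>0$.

**Definition 1 (Leading subspace).** The *score* of an eigenvalue $\theta$ of $T$ is $1/\operatorname{Re}(1/\theta)$, or $0$ if $\theta=0$. Let $h_1\ge\dots\ge h_S$ be the scores. If $h_d>h_{d+1}$, the *leading subspace* $U_*$ is the real spectral subspace of $T$ for the $d$ highest scores.

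In the standard setting $h_i=1/(1-\gamma\operatorname{Re}\lambda_i)$, so $U_*$ is the top-$d$ invariant subspace of $P$.

For symmetric $P$ in the standard setting, Tang and Munos showed that $\operatorname{tr}(\Phi^\top(I-\gamma P)^{-1}\Phi)$ increases along (1). A similar function exists without symmetry, provided that one symmetrises before inverting. Put $H=A_s^{-1}C$.

**Lemma 3 (Lyapunov identity).** Suppose that $A$ is normal and commutes with $C$. Let
$$V=H\Phi-\Phi M_s^{-1}\Gamma,\qquad Y=M_s^{-1/2}\Gamma M_s^{-1/2},\qquad Z=M_s^{1/2}M^{-1}M_s^{1/2}.$$
Then, along (1),
$$\frac{d}{dt}\,\frac12\operatorname{tr}(\Phi^\top H\Phi)=\operatorname{tr}\!\big(V^\top A_sV\,(M^{-1})_s\big)+\frac12\|YZ-ZY\|_F^2\ \ge 0 .$$

Monotonicity alone does not give convergence, because the features can rotate forever inside a critical set of this function. Our main result shows that the non-maximal critical sets are almost surely avoided.

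**Theorem 1 (Global convergence of TD representations).** Suppose that $h_d>h_{d+1}$ and that one of the following holds.

(a) *Reversible chains.* $\Xi P=P^\top\Xi$, with $G$, $\gamma$ and $\Sigma$ arbitrary.

(b) *Normal chains.* $\xi$ is uniform, $P$ is normal and commutes with $GG^\top$, $\Sigma=I$, and $\gamma$ is arbitrary. There are *no accidental ties*: on each eigenspace of $H$ with positive eigenvalue, $P$ has a single eigenvalue up to conjugation.

(c) *Arbitrary chains with a small discount.* The setting is standard, $\Sigma=I$, and $\gamma$ is below a threshold $\gamma_0(P)>0$.

Then $\Phi_t$ almost surely converges exponentially fast to a basis of $U_*$. The same conclusion holds for every problem whose triple $(A,C,\Sigma)$ is sufficiently close to the given one.

*Proof.* See Appendix B. The argument combines a Lyapunov function with an expanding cone field. ∎

The perturbed problems need not be reversible, normal, diagonalisable or on-policy.

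For $G=I$, the tie condition says that eigenvalues of $P$ with the same real part are equal or conjugate. Every biased nearest-neighbour walk on a cycle satisfies it.

Case (b) also applies to $n$-step TD on a normal chain, which is (1) for the data $P^n$, $\gamma^n$ and $G=\sum_{k<n}\gamma^kP^k$. Under the gap and tie conditions, $n$-step TD ranks the eigenvalues $\lambda$ of $P$ by
$$\frac{\big|\sum_{k<n}\gamma^k\lambda^k\big|^2}{1-\gamma^n\operatorname{Re}\lambda^n}.$$

The next result treats a missing gap and accidental ties. Call a subspace *maximal* if it is spanned by eigenvectors of $H$ for its $d$ largest eigenvalues.

**Proposition 1 (Degenerate spectra).**

(a) In cases (a) and (b) of Theorem 1, without the gap assumption, $\operatorname{span}\Phi_t$ almost surely approaches the set of maximal subspaces. If in case (b) $G=I$ and $\lambda_d=\overline{\lambda_{d+1}}$ is simple and non-real, then $\operatorname{span}\Phi_t$ almost surely has no limit.

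(b) In case (b), with neither the gap nor the tie assumption, $\operatorname{span}\Phi_t$ almost surely has no limit or converges to a maximal subspace.

So the top-$d$ conjecture holds for every normal chain with orthonormal features. For such features, part (a) also proves the non-convergence that Le Lan et al. observed on a three-state cycle.

## 4 Spurious Representations

We now turn to general chains. If $U$ is an invariant subspace of a matrix, we call the eigenvalues of the restriction to $U$ *inner*. The remaining eigenvalues, counted with multiplicity, are *outer*.

**Theorem 2 (Stability of TD representations).** Let $U$ be a $T$-invariant subspace of dimension $d$, and let $\rho(v)=v^\top Cv/v^\top Av$.

(a) If $\min_U\rho>\max_{(AU)^\perp}\rho$, every basis of $U$ is attracting.

(b) If $\prod(\theta-\theta')<0$, where $\theta$ runs over the inner and $\theta'$ over the outer eigenvalues of $T$, every basis of $U$ is unstable.

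In the standard setting, write a basis of $U$ as $\Phi=QR$ with $Q\in\mathrm{St}$. Put
$$P_U=Q^\top PQ,\qquad N=I-\gamma P_U,\qquad D=(NRR^\top N^\top)^{-1}.$$

(c) The spectrum of $\mathcal J_\Phi$ is the union of the spectra of $\gamma(\lambda I-P_U)D$ over the outer eigenvalues $\lambda$ of $P$.

(d) Let $m=\lambda_{\min}((P_U)_s)$, and let $\ell$ be the largest real part of an outer eigenvalue of $P$. If $m>\ell$, every basis of $U$ is attracting. If $m<\ell$, some basis is unstable.

*Proof.* See Appendix C, which contains all proofs for this section. ∎

Part (c) contains the theorem of Le Lan et al. Suppose that $P\Phi=\Phi\Theta$ with $\Theta$ real diagonal. Then $(\lambda I-P_U)D$ is similar to $(I-\gamma\Theta)^{-2}(\lambda I-\Theta)\Sigma^{-1}$. By Sylvester's law of inertia, it has a positive eigenvalue whenever a real outer $\lambda$ exceeds an inner eigenvalue.

Other bases of the same subspace can behave differently, and a trajectory has no reason to select an eigenvector basis.

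### 4.1 Which Eigenvectors Can Be Learnt

For the rest of this section the setting is standard and $P$ is doubly stochastic, so learning is on-policy. If $P$ has real eigenvalues $\lambda_1>\dots>\lambda_S$, let $U_{\mathcal I}$ be the span of the eigenvectors with indices in $\mathcal I$.

**Theorem 3 (Possible limits).** Fix $\gamma\in(0,1)$ and a set $\mathcal I\subset\{1,\dots,S\}$ of size $d$. The following are equivalent.

(i) For some doubly stochastic $P$ with real simple spectrum and some $\Sigma$, $\Phi_t$ converges to a basis of $U_{\mathcal I}$ with positive probability.

(ii) This happens for every $P$ in a nonempty open set of doubly stochastic matrices, both for $\Sigma=I$ and for Gaussian $\Phi_0$.

(iii) $1\in\mathcal I$, and for each $j\notin\mathcal I$ the number of $i\in\mathcal I$ with $i>j$ is even.

For $d\le2$, only $\{1,\dots,d\}$ satisfies (iii). For $3\le d<S$, so does $\{1,\dots,d-2,S-1,S\}$, and the top-$d$ conjecture fails. For odd $d$, TD can even converge to the span of the constant vector and the *bottom* $d-1$ eigenvectors.

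As an example, take $\gamma=0.9$, $d=3$ and
$$P=\frac1{40}\begin{bmatrix}17&15&3&5\\1&3&19&17\\17&19&3&1\\5&3&15&17\end{bmatrix},\qquad 
\Phi=\frac12\begin{bmatrix}1&1&1\\1&-1&1\\1&1&-1\\1&-1&-1\end{bmatrix}.$$
The eigenvalues of $P$ are $1,\,0.1,\,0,\,-0.1$. The span of $\Phi$ is invariant and omits the second one, since
$$P_U=1\oplus\begin{bmatrix}0&0.7\\0&-0.1\end{bmatrix}.$$
The matrix $(0.1I-P_U)D$ is the direct sum of a negative scalar and a $2\times2$ block with trace $-0.0825/1.1881$ and determinant $0.02/1.1881$. Hence $\Phi$ is attracting.

### 4.2 Failure to Reach the Top Subspace

The non-convergent example of Le Lan et al. has complex eigenvalues and no top-$d$ subspace. Neither feature is necessary for non-convergence. Nor can orthonormality be dropped from Theorem 1(b).

**Theorem 4 (Two obstructions).** Fix $\gamma\in(0,1)$.

(a) Let $4\le d<S$ and $\Sigma=I$. There is a nonempty open set of doubly stochastic matrices, with positive entries and real simple spectrum, for which $\operatorname{span}\Phi_t$ almost surely has no limit.

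(b) Let $d=3$ and $S=5$. Let $\Sigma$ have distinct eigenvalues, however close it is to $I$. Then some normal $P$ with a gap and no accidental ties makes $\Phi_t$ converge to a basis of a non-top subspace with positive probability.

| Chain | Initial features | Behaviour |
|---|---|---|
| Reversible, any $G$ | any $\Sigma$ | converges to $U_*$ almost surely |
| Normal, no accidental ties | $\Sigma$ near $I$, depending on $P$ | converges to $U_*$ almost surely |
| Normal, no accidental ties | general $\Sigma$ | may converge to another subspace |
| Arbitrary, $\gamma<\gamma_0(P)$ | $\Sigma=I$ | converges to $U_*$ almost surely |
| Real simple spectrum, any fixed $\gamma$ | $\Sigma=I$ | may converge elsewhere, or almost never converge |

*Table 1: TD representations when the leading subspace exists. The last four rows refer to the standard setting.*

Equation (3) locates the cause of these failures. Without the factor $K=WW^\top$ it is Oja's flow, which finds the top-$d$ subspace almost surely whenever that subspace exists (Tsuzuki and Ohki, 2025). In the standard setting, multiplying the feature update by $(WW^\top)^{-1}$ therefore removes all of them.

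## 5 Related Work

**Representation dynamics.** The closest results are those of Le Lan et al. (2023) and Tang and Munos (2023). Theorem 2 extends the Jacobian calculation of the former, and Lemma 3 extends the trace monotonicity of the latter. Lyle et al. (2021) analyse features with the weights held fixed. Blier et al. (2021) describe fixed points of low-rank TD for successor states. Self-predictive learning follows a different equation, studied by Tang et al. (2023) and Voelcker et al. (2024). Senge (2026, §10.37.5) reports its convergence for symmetric chains. Settai et al. (2026) and Li et al. (2026) treat neural TD, in a regularised mean-field limit and on a constructed family of MDPs respectively.

**Gradient structure.** TD is a gradient method on reversible chains (Ollivier, 2018), and Brandfonbrener and Bruna (2020) study nonlinear TD on chains that are sufficiently reversible. The unperturbed case of Theorem 1(a) combines this known structure with the landscape of Baldi and Hornik (1989). Cases (b) and (c) and the perturbation statement concern flows without that structure.

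**Tools.** The critical sets of trace functions are classical (Helmke and Moore, 1994). Our cone argument adapts ideas from normal hyperbolicity (Hirsch et al., 1977) and the monotone quadratic forms of Lewowicz (1980). Theorem 1(c) perturbs Oja's flow. Theorem 2(d) uses a standard argument on stability under positive definite multipliers (Ostrowski and Schneider, 1962).

## 6 Conclusion

We proved that TD almost surely learns the leading invariant subspace on open sets of problems around reversible chains, normal chains and small discounts. For general chains the top-$d$ conjecture is false. Among on-policy chains with real simple spectrum in the standard setting, a parity rule gives exactly the possible limits.

As in the work we build on, the features are tabular, time is continuous and the weights are always at their fixed point. Our neighbourhoods and the threshold $\gamma_0(P)$ are not explicit. We do not know whether the tie condition can be removed from Theorem 1(b).

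## A Proofs for Section 2

**Assumption 1.** Le Lan et al. assume that $M$ is invertible for every $\Phi$ of rank $d$. This clearly follows from $A_s\succ0$.

Conversely, suppose $v^\top Av=0$ for some $v\neq0$. Any $\Phi$ with $v\in\operatorname{span}\Phi\subset(Av)^\perp$ then makes $M$ singular. So under their assumption $v^\top Av$ has constant sign on nonzero vectors. The sign is positive because $\mathbf 1^\top A\mathbf 1=1-\gamma$.

**Proof of Lemma 1.** The matrix $\Psi_\Phi=I-A\Phi M^{-1}\Phi^\top$ projects onto $(\operatorname{span}\Phi)^\perp$ along $A\operatorname{span}\Phi$. It depends only on the span, and
$$f(\Phi)=\Psi_\Phi C\Phi M^{-\top}. \tag{4}$$
The identities in (a) and (b) follow. Solutions exist for all time because $\{\Phi^\top\Phi=\Sigma\}$ is compact. Finally, $f(\Phi)=0$ if and only if $C\operatorname{span}\Phi\subset A\operatorname{span}\Phi$. ∎

**Proof of Lemma 2.** (a) Write $\Phi=QR$ and complete $Q$ to an orthogonal matrix $[Q\ Q_\perp]$. Use coordinates $QR'+Q_\perp X$ near $\Phi$. Since $f$ vanishes on $\{X=0\}$,
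$$\dot R'=O(\|X\|),\qquad \dot X=\mathcal J_\Phi X+O\big(\|X\|(\|X\|+\|R'-R\|)\big).$$
A quadratic Lyapunov function for $\mathcal J_\Phi$ shows that $X$ decays exponentially while $(R',X)$ stays near $(R,0)$. During that time $R'$ moves by $O(\|X_0\|)$. So a trajectory that starts close enough stays close forever and converges.

(b) We use the following consequence of the centre-stable manifold theorem (Lee et al., 2019). For a $C^1$ diffeomorphism of a manifold, consider the fixed points at which the derivative has an eigenvalue of modulus greater than one. The points whose iterates converge to such a fixed point form a null set.

Apply this to the time-one map on $\{\Phi^\top\Phi=\Sigma\}$, whose tangent space contains the domain of $\mathcal J_\Phi$. For the second claim, apply it on the Grassmannian, where the linearisation at $\operatorname{span}Q$ is $\mathcal J_Q$. ∎

## B Proofs for Section 3

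### B.1 A Convergence Criterion

Let $\mathcal M$ be a compact submanifold of a Euclidean space. Call a smooth function $\mathcal E$ on $\mathcal M$ *admissible* if the following hold.

- Its critical set is a finite disjoint union of compact submanifolds, and $\mathcal E$ is constant on each.
- At a point $x$ of such a manifold $\Lambda$, the kernel of the Hessian form $q_x$ is $T_x\Lambda$.
- One of these manifolds, $\Lambda_*$, is the set of maximisers. At every other critical point, $q_x$ takes a positive value.

Near a critical manifold, $|\nabla\mathcal E|$ is then comparable to the distance from it. Near $\Lambda_*$, $\max\mathcal E-\mathcal E$ is comparable to the squared distance.

**Lemma 4.** Let $\mathcal E$ be admissible, and let $v$ be a smooth vector field with flow $\varphi_t$. Assume:

(H1) $\langle v,\nabla\mathcal E\rangle\ge c|\nabla\mathcal E|^2$ for some $c>0$.

(H2) Every critical manifold $\Lambda$ is invariant, and $\|D\varphi_t|_{T\Lambda}\|\le c'(1+t)^p$ for some $c',p$ and all $t\ge0$.

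Then almost every trajectory of $v$ approaches $\Lambda_*$.

If moreover $v=0$ on $\Lambda_*$, then $v$ has an open $C^1$ neighbourhood $\mathcal U$ with the following property. For every smooth $g\in\mathcal U$ that vanishes on $\Lambda_*$, almost every trajectory of $g$ converges exponentially fast to a point of $\Lambda_*$.

*Proof.* **Step 1: an expanding cone.** Let $\Lambda\neq\Lambda_*$ be a critical manifold, $x\in\Lambda$ and $w_0\in T_x\mathcal M$. Put $w_t=D\varphi_tw_0$ and $q_t=q_{\varphi_t(x)}(w_t)$. Split $w_t=w_t^\parallel+w_t^\perp$ into components tangent and normal to $\Lambda$.

Apply (H1) to the trajectories that start on a curve $x(\varepsilon)$ through $x$ with velocity $w_0$. The terms of order $\varepsilon^2$ give constants $c_1,a>0$, uniform over $\Lambda$, such that
$$\dot q_t\ge c_1|w_t^\perp|^2\ge 2a\,q_t. \tag{5}$$

Suppose $q_0>0$. Then $q_t\ge e^{2a(t-s)}q_s>0$ for $t\ge s\ge0$. Since $T\Lambda$ is invariant, $|w_k^\perp|\le c_2|w_u^\perp|$ for $u\in[k-1,k]$. Integrating (5) over this interval gives $|w_k^\perp|\le c_3\sqrt{q_k}$ for every integer $k\ge1$.

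Now iterate $w_{k+1}^\parallel=D\varphi_1w_k^\parallel+(D\varphi_1w_k^\perp)^\parallel$ and use (H2):
$$|w_n|\le c_4(1+n)^p|w_0|+c_4\sum_{k=1}^n(1+n-k)^p|w_k^\perp|\le c_4(1+n)^p|w_0|+c_5\sqrt{q_n}.$$
The constant $c_5$ is independent of $n$, because $\sqrt{q_k}\le e^{-a(n-k)}\sqrt{q_n}$.

Fix $0<\eta\le 1/(8c_5^2)$ so small that the cone $\{q_x(w)>\eta|w|^2\}$ is nonempty at every $x\in\Lambda$. If $q_0\ge\eta|w_0|^2$, then $|w_0|\le\eta^{-1/2}e^{-an}\sqrt{q_n}$. For large $n$ this gives $|w_n|\le2c_5\sqrt{q_n}$. Also $q_n=O(|w_n|^2)$. We can therefore fix $n$ such that
$$q_0\ge\eta|w_0|^2\quad\Longrightarrow\quad q_n\ge2\eta|w_n|^2\ \text{ and }\ |w_n|\ge3|w_0|. \tag{6}$$

**Step 2: the points trapped near $\Lambda$ form a null set.** Extend $q$ to a continuous family of quadratic forms on the ambient space, indexed by $x\in\mathcal M$. Call a pair of distinct points $(x,y)$ of $\mathcal M$ *steep* if $q_x(y-x)\ge\eta|y-x|^2$.

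There is $\delta>0$ with the following property. If $\|g-v\|_{C^1}\le\delta$, then the time-$n$ map of $g$ sends each steep pair with $\operatorname{dist}(x,\Lambda)\le\delta$ and $|y-x|\le\delta$ to a steep pair at least twice as long. Otherwise, as $\delta\to0$, a subsequence of the normalised chords would converge to a tangent vector violating (6).

Let $L$ be a common Lipschitz constant of these maps. Since $q$ vanishes on $T\Lambda$, we may decrease $\delta$ so that $q_x(y-x)\le\frac\eta2|y-x|^2$ for all $x,y\in\Lambda$ with $|y-x|\le L\delta$. By compactness, for all small $r\in(0,\delta)$, the closed $r$-neighbourhood $\mathcal N$ of $\Lambda$ contains no steep pair with length in $[\delta,L\delta]$. For small $r$ the open tangent cones are also nonempty throughout $\mathcal N$.

Let $\mathcal Z$ be the closed set of points whose forward $g$-orbit stays in $\mathcal N$. A steep pair in $\mathcal Z$ of length at most $\delta$ would be iterated to a steep pair in $\mathcal N$ with length in $[\delta,L\delta]$. So no such pair exists.

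Near each of its points, $\mathcal Z$ therefore omits an open cone with vertex at that point. It has no density points, so it is null by the Lebesgue density theorem. The set of points whose orbits enter $\mathcal Z$ is a countable union of diffeomorphic images of $\mathcal Z$, and is null too.

**Step 3: every trajectory is eventually trapped.** Choose one $r$ for all critical manifolds, including $\Lambda_*$, such that their neighbourhoods $\mathcal N$ are disjoint. Along $g$,
$$\dot{\mathcal E}\ge c|\nabla\mathcal E|^2-|g-v|\,|\nabla\mathcal E|. \tag{7}$$
Hence there is $\tau>0$ such that, for all $g$ near $v$, $\mathcal E$ increases by at least $\tau$ while a trajectory crosses the shell between distances $r/2$ and $r$ from a critical manifold.

Choose $r'<r/2$ so that $\mathcal E$ is within $\tau/3$ of the critical value on each $r'$-neighbourhood $\mathcal N'$. Then take $g$ so close to $v$ that $\dot{\mathcal E}$ has a positive lower bound outside the sets $\mathcal N'$.

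Every trajectory now visits these sets at arbitrarily late times. An excursion from some $\mathcal N'$ that leaves the corresponding $\mathcal N$ ends near a critical manifold of strictly larger value. This can happen only finitely often, so the trajectory eventually remains in one $\mathcal N$. By Step 2, this is almost surely the neighbourhood of $\Lambda_*$.

**Step 4: convergence.** For $g=v$, (H1) and LaSalle's principle show that all limit points are critical. This proves the first claim.

If $g$ and $v$ vanish on $\Lambda_*$, then $|g-v|\le c_6\|g-v\|_{C^1}|\nabla\mathcal E|$ on its neighbourhood $\mathcal N$. For $g$ close to $v$, (7) then gives
$$\dot{\mathcal E}\ge\tfrac c2|\nabla\mathcal E|^2\ge c_7(\max\mathcal E-\mathcal E).$$
The distance to $\Lambda_*$ decays exponentially. So does the speed, and the trajectory converges. ∎

### B.2 Trace Functions

Let $H$ be any symmetric matrix, with distinct eigenvalues $\kappa_1>\kappa_2>\cdots$ and eigenspaces $E_j$. On $\mathrm{St}$, the function $\mathcal E_H(Q)=\frac12\operatorname{tr}(Q^\top HQ)$ has gradient $(I-QQ^\top)HQ$. Its critical points are the frames whose span is a direct sum $\bigoplus_jU_j$ with $U_j\subset E_j$. Each choice of the dimensions $\dim U_j$ gives one critical manifold.

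Let $X_{ij}$ be the component of a tangent vector that moves $U_j$ towards $E_i\cap U_i^\perp$. The Hessian form is
$$\sum_{i,j}(\kappa_i-\kappa_j)\|X_{ij}\|_F^2 .$$
Its kernel is the tangent space of the critical manifold. It takes a positive value unless the $U_j$ fill the eigenspaces in decreasing order of $\kappa_j$, which is the maximising case. So $\mathcal E_H$ is admissible.

For invertible $B$, the function $Q\mapsto\frac12\operatorname{tr}(H\Pi_{BQ})$ is admissible as well, because $B$ acts as a diffeomorphism of the Grassmannian.

**Proof of Lemma 3.** Write $A=A_s+\Omega$. The matrices $A_s$, $\Omega$ and $C$ commute. Thus $H$ is symmetric, $HC=HA_sH$, and $HA=C+H\Omega$ with $H\Omega$ skew-symmetric. Since $K$ is symmetric, (1) gives
$$\operatorname{tr}(\Phi^\top Hf(\Phi))=\operatorname{tr}\big(\Phi^\top HA_sH\Phi\,(M^{-1})_s\big)-\operatorname{tr}(\Gamma K).$$
From $\Phi^\top A_sH\Phi=\Gamma$ we get
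$$V^\top A_sV=\Phi^\top HA_sH\Phi-\Gamma M_s^{-1}\Gamma .$$
The derivative therefore equals
$$\operatorname{tr}\big(V^\top A_sV(M^{-1})_s\big)+\operatorname{tr}(Y^2Z_s)-\operatorname{tr}(YZYZ^\top).$$
Now $Z^{-1}+Z^{-\top}=2I$, so $Z_s=ZZ^\top=Z^\top Z$. Hence $\|YZ\|_F^2=\|ZY\|_F^2=\operatorname{tr}(Y^2Z_s)$, while $\langle YZ,ZY\rangle=\operatorname{tr}(YZYZ^\top)$. This proves the identity. Its first term is nonnegative because $(M^{-1})_s=M^{-1}M_sM^{-\top}\succ0$. ∎

### B.3 Proof of Theorem 1

We verify (H1) and (H2) on $\mathrm{St}$ in each case. Under the gap assumption, $\Lambda_*$ will be the set of orthonormal bases of $U_*$, and the vector field vanishes there.

**Case (a).** Here $A$ is symmetric. Take $\mathcal E(Q)=\frac12\operatorname{tr}(M^{-1}\Gamma)$. This is the function of Appendix B.2 for the symmetric matrix $A^{-1/2}CA^{-1/2}$ and $B=A^{1/2}$. The eigenvalues of that matrix are the scores.

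Differentiation gives $\nabla\mathcal E=f$. So $v=f\Sigma^{-1}$ satisfies (H1) with $c=1/\lambda_{\max}(\Sigma)$. All critical points are equilibria, so (H2) holds.

**Case (b).** Take $\mathcal E=\mathcal E_H$ with $H=A_s^{-1}C$, and $v=f$. Simultaneous unitary diagonalisation of $A$ and $C$ shows that the eigenvalues of $H$ are the scores. Since $(I-QQ^\top)V=\nabla\mathcal E$, Lemma 3 and compactness give (H1).

For (H2), first take a critical frame each of whose columns lies in one eigenspace of $H$. Both $A$ and $C$ preserve these eigenspaces, so (1) splits into one equation for each. Every critical frame is such a frame times an orthogonal matrix. By Lemma 1(b), the critical manifolds are invariant.

Consider the equation in an eigenspace with eigenvalue $\kappa>0$. By the tie condition, $A=aI+\Omega$ with $\Omega^2=-b^2I$ there, and $C=\kappa aI$. Put $\omega=Q^\top\Omega Q$. Then
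$$M=aI+\omega,\qquad K=\kappa a\,(a^2I-\omega^2)^{-1},\qquad \dot Q=Q\omega K-\Omega QK .$$
The matrix $Q^\top\Omega\dot Q=(\omega^2+b^2I)K$ is symmetric. Therefore
$$\dot\omega=Q^\top\Omega\dot Q-(Q^\top\Omega\dot Q)^\top=0 .$$
So $K$ and $\omega K$ are constant along the orbit, and $\omega K$ is skew-symmetric. In an eigenspace with $\kappa=0$, we have $K=0$ and $\dot Q=0$, so the same conclusions hold.

Reassemble the blocks and use Lemma 1(b). On the whole critical manifold,
$$\varphi_t(Q)=e^{t\mathcal T_Q}Q,\qquad \mathcal T_QX=X\,(Q^\top\Omega Q)K(Q)-\Omega XK(Q).$$
The operator $\mathcal T_Q$ is skew-adjoint for the Frobenius inner product and depends smoothly on $Q$. By Duhamel's formula, the derivative of $\varphi_t$ along the critical manifold is $O(1+t)$. This is (H2).

**Case (c).** Assumption 1 holds for small $\gamma$. By (3), as $\gamma\to0$ the field $f/\gamma$ converges in $C^1(\mathrm{St})$ to $v(Q)=(I-QQ^\top)PQ$. All these fields vanish on the bases of $U_*$. It thus suffices to verify (H1) and (H2) for $v$. Its flow satisfies $\operatorname{span}Q_t=e^{tP}\operatorname{span}Q_0$.

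By the real Jordan form, $BPB^{-1}=H_0+\Omega_0+F$ for some invertible $B$. Here $H_0$ is the diagonal matrix of real parts, $\Omega_0$ is skew-symmetric, $F$ is nilpotent, and the three commute. Rescaling the Jordan basis makes $\|F\|$ as small as we wish without changing $H_0$. Take $\mathcal E(Q)=\frac12\operatorname{tr}(H_0\Pi_{BQ})$.

For a matrix $X$, let $v_X$ be the vector field on the Grassmannian generated by $e^{tX}$. The subspace $\operatorname{span}BQ_t$ follows $v_{H_0}+v_{\Omega_0}+v_F$. The first field is $\nabla\mathcal E_{H_0}$, and the second preserves $\mathcal E_{H_0}$. The third is tangent to the critical manifolds, so $\langle v_F,\nabla\mathcal E_{H_0}\rangle$ and its first derivatives vanish on them. This function is linear in $F$, and hence
$$|\langle v_F,\nabla\mathcal E_{H_0}\rangle|\le c(H_0)\,\|F\|\,|\nabla\mathcal E_{H_0}|^2 .$$
For small $\|F\|$ we obtain (H1), since transport by $B$ changes norms only by bounded factors.

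On a critical manifold $e^{tH_0}$ acts trivially, and $e^{\pm t(\Omega_0+F)}$ grow polynomially. This gives (H2) on the Grassmannian. On $\mathrm{St}$, the flow commutes with right multiplication by orthogonal matrices, so it maps the fibres over the Grassmannian isometrically. In each unit of time, the fibre component of a tangent vector therefore grows by at most a constant times its other component. This costs one more factor of $1+t$, and (H2) follows.

**Perturbations.** The eigenvalues of $T$ lie in the sector $|\theta|\le(\|A\|/\lambda_{\min}(A_s))\operatorname{Re}\theta$, on which the score is continuous. So the gap persists for nearby problems, and their leading subspace $U_*'$ is close to $U_*$.

Choose an orthogonal $O$ close to $I$ with $OU_*=U_*'$. Let $g$ be the field (2) of the perturbed problem, divided in case (c) by the unperturbed $\gamma$. Then $Q\mapsto O^\top g(OQ)$ lies in $\mathcal U$ and vanishes on $\Lambda_*$. Lemma 4 completes the proof. ∎

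### B.4 Proof of Proposition 1

(a) The verification of (H1) and (H2) did not use the gap, and $\Lambda_*$ consists of the orthonormal bases of maximal subspaces. The first claim of Lemma 4 applies.

Suppose the cut splits a simple conjugate pair. Every maximal subspace then meets the real invariant plane of that pair in a line, so it is not $P$-invariant. A limit of the flow on the Grassmannian must be an equilibrium, so almost surely there is none.

(b) The proof of (H1) did not use the tie condition. By (H1), every equilibrium $Q$ is a critical point of $\mathcal E_H$. If its span is not maximal, the Hessian takes a positive value. Inequality (5) along the constant orbit uses only (H1), and it gives an exponentially growing solution of the linearised equation. So $Q$ is unstable, and Lemma 2(b) applies. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Write $T\Phi=\Phi J$. Since $\Psi_{\Phi'}A\Phi'=0$ for all $\Phi'$, (4) can be rewritten as
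$$f(\Phi')=\Psi_{\Phi'}\,(C\Phi'-A\Phi'J)\,(\Phi'^\top A\Phi')^{-\top}.$$
The middle factor vanishes at $\Phi'=\Phi$. Also $JM^{-\top}=K$, because $J=M^{-1}\Gamma$. With $\Psi=\Psi_\Phi$, we obtain
$$\mathcal J_\Phi\Delta=\Psi A(T\Delta-\Delta J)M^{-\top}=\Psi C\Delta M^{-\top}-\Psi A\Delta K. \tag{8}$$
Both $\Psi A$ and $\Psi C$ vanish on $U$, and $\Psi^\top$ projects onto $(AU)^\perp$ along $U$.

(a) Let $\alpha=\min_U\rho$ and $\beta=\max_{(AU)^\perp}\rho$. For $\Delta\ne0$ with $\Phi^\top\Delta=0$, put $Y=\Psi^\top\Delta\neq0$. Then
$$\langle\Delta,\mathcal J_\Phi\Delta\rangle=\operatorname{tr}\big(Y^\top CY(M^{-1})_s\big)-\operatorname{tr}(Y^\top A_sYK).$$
We have $Y^\top CY\preceq\beta Y^\top A_sY$. Also $\Gamma\succeq\alpha M_s$, so $K\succeq\alpha(M^{-1})_s$. Hence
$$\langle\Delta,\mathcal J_\Phi\Delta\rangle\le-(\alpha-\beta)\operatorname{tr}\big(Y^\top A_sY(M^{-1})_s\big)<0 .$$

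(b) In the coordinates $\Delta=Q_\perp X$, (8) becomes
$$X\mapsto A_2(T_2X-XJ)M^{-\top},\qquad T_2=Q_\perp^\top TQ_\perp,\qquad A_2=Q_\perp^\top\Psi A\Psi^\top Q_\perp .$$
The matrices $A_2$ and $M$ have positive definite symmetric parts, hence positive determinants. The eigenvalues of $J$ are the inner ones, and those of $T_2$ are the outer ones. So $\det(-\mathcal J_\Phi)$ has the sign of $\prod(\theta-\theta')$. A real matrix with negative determinant has a negative eigenvalue, so $\mathcal J_\Phi$ has a positive one.

(c) Now $AU=U$, so $\Psi=I-QQ^\top$. Formula (8) becomes
$$X\mapsto XM^{-\top}-(I-\gamma Q_\perp^\top PQ_\perp)XK .$$
Triangularise $Q_\perp^\top PQ_\perp$ over $\mathbb C$. The spectrum is then the union of the spectra of $M^{-\top}-(1-\gamma\lambda)K$ over the outer $\lambda$.

We have $M=R^\top NR$ and $K=R^{-1}N^{-1}N^{-\top}R^{-\top}$. Therefore
$$M^{-\top}-(1-\gamma\lambda)K=(NR)^{-1}\,\gamma(\lambda I-P_U)\,(NR)^{-\top},$$
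which is similar to $\gamma(\lambda I-P_U)D$.

(d) If $s$ is an eigenvalue of $(\lambda I-P_U)D$, then $(\lambda I-P_U)x=sD^{-1}x$ for some $x\ne0$. Hence
$$(\operatorname{Re}s)\,x^*D^{-1}x=(\operatorname{Re}\lambda)|x|^2-x^*(P_U)_sx. \tag{9}$$
If $m>\ell$, the right side is negative.

If $m<\ell$, choose a real unit vector $u$ with $u^\top P_Uu=m$ and an outer $\lambda$ with real part $\ell$. As $R$ varies, $D$ ranges over all positive definite matrices. Take $D=uu^\top+\varepsilon I$. As $\varepsilon\to0$, one eigenvalue of $(\lambda I-P_U)D$ tends to $\lambda-m$, which has positive real part. ∎

### C.2 Proof of Theorem 3

The remaining constructions use an orthonormal basis $e_1=\mathbf 1/\sqrt S,e_2,\dots,e_S$. If $Fe_1=F^\top e_1=0$ and $\|F\|_{\mathrm{op}}<1/S$, then $e_1e_1^\top+F$ is doubly stochastic with positive entries.

The implication (ii)⇒(i) is immediate.

**(i)⇒(iii).** Let $U=U_{\mathcal I}$. By Lemma 2(b), it suffices to show that every basis of $U$ is unstable when (iii) fails.

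If $1\notin\mathcal I$, then $1$ is an outer eigenvalue. The matrix $(I-P_U)_s$ is positive semidefinite because $\|P\|_{\mathrm{op}}\le1$. Its trace is $\sum_{i\in\mathcal I}(1-\lambda_i)>0$. Thus $\operatorname{tr}((I-P_U)D)>0$ for every $D\succ0$, and Theorem 2(c) gives instability.

If some $j\notin\mathcal I$ is followed by an odd number of elements of $\mathcal I$, then $\det((P_U-\lambda_jI)D)<0$. So $(\lambda_jI-P_U)D$ has a positive eigenvalue for every $D\succ0$.

**(iii)⇒(ii).** By (iii), $\mathcal I$ is the union of an initial segment $\{1,\dots,k\}$, with $k\ge1$, and disjoint pairs $\{i,i+1\}$. Put $c=1/(2S)$. Take $c>\varepsilon>\lambda_2>\dots>\lambda_S>0$ and
$$P=e_1e_1^\top+\sum_{i\ge2}\lambda_ie_ie_i^\top+c\sum_{\text{pairs}}e_ie_{i+1}^\top .$$
This matrix is positive and doubly stochastic, with eigenvalues $1,\lambda_2,\dots,\lambda_S$. The frame $\Phi=(e_i)_{i\in\mathcal I}$ spans $U_{\mathcal I}$. In this frame, $P_U$ and $D$ are block diagonal.

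Fix $j\notin\mathcal I$. The scalar blocks of $(\lambda_jI-P_U)D$ come from indices $i\le k<j$, so they are negative. The block of a pair has determinant equal to a positive multiple of $(\lambda_j-\lambda_i)(\lambda_j-\lambda_{i+1})$, which is positive. As $\varepsilon\to0$, that block tends to
$$-\begin{bmatrix}0&c\\0&0\end{bmatrix}\begin{bmatrix}1&\gamma c\\\gamma c&1+\gamma^2c^2\end{bmatrix},$$
whose trace is $-\gamma c^2$. For small $\varepsilon$, every pair block thus has negative trace and positive determinant. So $\Phi$ is attracting.

Real simple spectrum and the existence of an attracting orthonormal basis of $U_{\mathcal I}$ persist under small changes of $P$. By Lemma 2(a), a neighbourhood of that basis in $\mathbb R^{S\times d}$ converges to bases of $U_{\mathcal I}$. This neighbourhood has positive probability under both initialisations. ∎

### C.3 Proof of Theorem 4

(a) Put $n=d-1\ge3$, $c=1/(3S)$ and $u_i=e_{i+1}$. Define
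$$F=c\sum_{i=1}^{S-2}u_iu_{i+1}^\top+(-1)^{n-1}c\,u_1u_n^\top,\qquad P_0=e_1e_1^\top+F .$$
Since $\|F\|_{\mathrm{op}}\le2c$, the matrix $P_0$ is positive and doubly stochastic. On $e_1^\perp$, $F$ is strictly upper triangular with nonzero superdiagonal, so it has a single Jordan block. Hence $P_0$ has exactly two invariant subspaces of dimension $d$. We show that the orthonormal bases of both are unstable.

The first is $\operatorname{span}(u_1,\dots,u_d)$. It has the outer eigenvalue $1$, and $\|P_U\|_{\mathrm{op}}<1$. So $\operatorname{tr}((I-P_U)D)>0$.

The second is $\operatorname{span}(e_1,u_1,\dots,u_n)$. It has the outer eigenvalue $0$. Let $F_n$ be the matrix of $F$ on $u_1,\dots,u_n$, and set $N_n=I-\gamma F_n$ and $D_n=(N_nN_n^\top)^{-1}$. By Theorem 2(c), it suffices to find a negative eigenvalue of $F_nD_n$.

The only nonzero entry of the adjugate $\operatorname{adj}F_n$ is $(-c)^{n-1}$, in position $(1,n)$. Also $\operatorname{adj}D_n=N_nN_n^\top$, whose $(n,1)$ entry is $-\gamma(-1)^{n-1}c$. Therefore
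$$\operatorname{tr}\operatorname{adj}(F_nD_n)=-\gamma c^{\,n}<0 .$$
The matrix $F_nD_n$ has a zero eigenvalue, so this trace is the product of its other $n-1$ eigenvalues. One of them must be real and negative.

Now let $P_k\to P_0$, and let $Q_k$ be orthonormal bases of $d$-dimensional invariant subspaces of $P_k$. A subsequence converges to a basis of one of the two subspaces above, and the Jacobians converge with it. So for every $P$ near $P_0$, all equilibria in $\mathrm{St}$ are unstable. By Lemma 2(b), $\operatorname{span}\Phi_t$ almost surely has no limit.

Finally, add $\sum_i\varepsilon_iu_iu_i^\top$ to $P_0$, with small distinct $\varepsilon_i$. The result is doubly stochastic with real simple spectrum, and a small neighbourhood of it is the required open set.

(b) For $0\le\varepsilon<1/10$, let
$$P=e_1e_1^\top+\tfrac1{10}(e_2e_3^\top-e_3e_2^\top)-\varepsilon(e_4e_4^\top+e_5e_5^\top).$$
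This matrix is positive, doubly stochastic and normal, with eigenvalues $1,\pm i/10,-\varepsilon,-\varepsilon$. For $\varepsilon>0$ it has no accidental ties, and its top-$3$ subspace is $\operatorname{span}(e_1,e_2,e_3)$.

Take $Q=(e_1,e_4,e_5)$ and $R=O\Sigma^{1/2}$ with $O$ orthogonal, so that $\Phi=QR$ has Gram matrix $\Sigma$. Since $\Sigma$ has distinct eigenvalues, we can choose $O$ so that every eigenvector of $RR^\top=O\Sigma O^\top$ has nonzero first coordinate.

First let $\varepsilon=0$. Then $P_U=\operatorname{diag}(1,0,0)$, $N=\operatorname{diag}(1-\gamma,1,1)$, and the outer eigenvalues are $\lambda=\pm i/10$. The right side of (9) is $-|x_1|^2$.

Suppose $x_1=0$. Then $Nx=x$ and $P_Ux=0$, so the eigenvalue equation reads $\lambda x=sNRR^\top x$. It follows that $s\neq0$ and $RR^\top x=(\lambda/s)x$, contrary to the choice of $O$.

Hence $\operatorname{Re}s<0$ for every eigenvalue $s$, and $\Phi$ is attracting. It remains an attracting equilibrium for small $\varepsilon>0$, when its span is not the top subspace. Lemma 2(a) completes the proof. ∎
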